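# Characterizing Kolmogorov automorphisms of finite entropy by locally nilpotent evolution operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observable operator model (OOM) of a stationary process contains a linear evolution operator $\mu$. Jaeger asked how the algebraic properties of this operator are related to the ergodic properties of the process. In finite dimension, decay of $\mu$ on the vectors of total mass zero forces the Bernoulli property. We show that in infinite dimension even local nilpotence on these vectors forces the Kolmogorov property and nothing more. An automorphism of finite positive entropy is Kolmogorov if and only if it has a finite generator for which every vector of mass zero is annihilated by a power of $\mu$. The generator can be chosen such that every finite block is exactly independent of all coordinates beyond some finite distance. If a nondecreasing bound $\gamma(n)$ on this distance, for blocks of length $n$, satisfies $\sum 1/\gamma(n)=\infty$, then the process is Bernoulli. In continuous time we obtain a finite-valued process of countable dimension whose evolution semigroup has only the exponents $0$ and $-1$, and whose flow is Kolmogorov but not Bernoulli.

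**key words:** observable operator models, Kolmogorov property, Bernoulli property, finite dependence

## 1 Introduction.

This article examines how much of the ergodic behaviour of a stationary process can be read from the evolution operator of its observable operator model.

Jaeger [8] attaches to every process a real vector space $\mathfrak G$, spanned by the conditional distributions of the future given finite observations of the past. The evolution operator $\mu$ on $\mathfrak G$ lets time pass without an observation. The last open problem in [8] asks how ergodic properties are connected with algebraic properties of $\mu$, or of the semigroup $(\mu_r)_{r>0}$ in continuous time.

For a stationary process, $\mathfrak G$ splits into the line through the stationary distribution and the space $\mathfrak G_0$ of vectors of total mass zero. The fastest possible decay of a vector $v\in\mathfrak G_0$ is that $\mu^r v=0$ for some $r$. If this happens for every $v\in \mathfrak G_0$, then $\mu$ is *locally nilpotent* on $\mathfrak G_0$. In finite dimension, this makes the process finitely dependent, and hence Bernoulli. Our main result determines what it implies in general.

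**Proposition 1** *Let $T$ be an automorphism of a standard probability space, with finite positive entropy. The following are equivalent:*

1. *$T$ is a Kolmogorov automorphism (K-automorphism).*
2. *$T$ has a finite generator whose evolution operator is locally nilpotent on $\mathfrak G_0$.*
3. *$T$ has a finite generator which is locally finitely dependent.*

A *finite generator* of $T$ is a finite-valued stationary process whose shift is isomorphic to $T$. The last condition has the following meaning.

**Definition 1** *A stationary process $(X_t)_{t\in\mathbb Z}$ is* locally finitely dependent, *with* gap function *$\gamma:\{1,2,\dots\}\to\{1,2,\dots\}$, if for every interval $I$ the block $X|_I$ is independent of the family $(X_t:\operatorname{dist}(t,I)>\gamma(|I|))$.*

There are uncountably many non-isomorphic K-automorphisms of the same finite entropy [14]. By Proposition 1, every one of them has an OOM with the eigenvalues $1$ and $0$ only. Moreover, the evolution operator so obtained is always similar to that of a Bernoulli process (Proposition 7). For a non-Bernoulli system, every nondecreasing gap function satisfies $\sum 1/\gamma(n)<\infty$ (Proposition 8). In continuous time, a spectral criterion which gives the Bernoulli property in every finite dimension already fails in countable dimension (Proposition 9).

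Two bodies of earlier work are close to these results.

The first concerns finite-dimensional OOMs. Faigle and Schönhuth [5] showed that the processes they describe are asymptotically mean stationary. Schönhuth and Jaeger [17] characterized their ergodicity by the eigenspace of $\mu$ for the eigenvalue $1$. Our results limit how far such criteria can extend to the infinite-dimensional models of [8].

The second concerns generators with prescribed tails. Ornstein and Weiss [15] showed that every ergodic system of finite entropy has a generator whose two-sided tail is the whole $\sigma$-algebra. In the other direction, Thouvenot [19] showed that such a system, if it has the weak Pinsker property, has a finite generator whose two-sided tail is the Pinsker algebra. Austin [1] then proved the weak Pinsker property for all ergodic automorphisms. Hence every K-automorphism of finite entropy has a finite generator in which blocks are *asymptotically* independent of the distant coordinates. This is the closest earlier result that I know. Proposition 1 strengthens it to *exact* independence at a finite distance, which is what an algebraic statement about $\mu$ requires.

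The proof uses Austin's theorem, iterated as in the weak Pinsker filtrations studied in [2], and the colourings of Holroyd and Liggett [7]. The device of hiding a message from small sets of coordinates comes from secret sharing [18]. Exact independence between the levels of a hierarchy also occurs in Tsirelson's non-standard filtration, described in [3].

## 2 Evolution operators and independence.

Let $X$ be stationary with values in a finite set $E$. For a word $b\in E^n$, let
$$\mathfrak f_b=P\big(X|_{[-n,-1]}=b,\ (X_0,X_1,\dots)\in\cdot\,\big).$$
This is a measure on $E^{\mathbb N}$. For $P(b)>0$, its normalization is the predictor $\mathfrak g_b$ of [8]. The empty word gives the distribution $\mathfrak g_\varepsilon$ of the process.

The canonical OOM consists of the algebraic linear span $\mathfrak G$ of these measures, the operators $\mathfrak t_a\mathfrak f_b=\mathfrak f_{ba}$, and the total mass functional $\sigma$. The evolution operator $\mu=\sum_a\mathfrak t_a$ takes a measure to its image under the shift. We have $\mu\mathfrak g_\varepsilon=\mathfrak g_\varepsilon$ and $\sigma\mu=\sigma$. The space $\mathfrak G_0=\ker\sigma$ is spanned by the vectors $\mathfrak f_b-P(b)\mathfrak g_\varepsilon$.

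In continuous time, a word prescribes values at finitely many negative times. The operator $\mathfrak t_{(A,r)}$ restricts a measure to $\{X_0\in A\}$ and then shifts it by $r$, and $\mu_r=\mathfrak t_{(E,r)}$. In both cases the *dimension* of the process is the vector space dimension of $\mathfrak G$.

We use the following known facts. The trivial system counts as both K and Bernoulli.

- **(E1)** [16] A finite-valued stationary process generates a K-system if and only if its future tail is trivial. Equivalently, every nontrivial factor has positive entropy.
- **(E2)** [6], [12] Bernoulli systems of equal entropy are isomorphic. Weak Bernoulli and very weak Bernoulli processes generate Bernoulli systems. An increasing union of Bernoulli factors generates a Bernoulli system.
- **(E3)** [1] For every $\delta>0$, an ergodic automorphism is the direct product of a Bernoulli system and a system of entropy less than $\delta$.
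- **(E4)** [11], [4, §28] An aperiodic ergodic automorphism is isomorphic to an invariant measure on any mixing shift of finite type of strictly larger topological entropy.
- **(E5)** [7, Theorem 1] There is a stationary 1-dependent process with four values in which neighbouring values always differ.

**Proposition 2** *For a finite-valued stationary process in discrete time, $\mu$ is locally nilpotent on $\mathfrak G_0$ if and only if every finite block is independent of $(X_t)_{t\ge r}$ for some $r$. In this case the process is K.*

**Proof.** The equation $\mu^r(\mathfrak f_b-P(b)\mathfrak g_\varepsilon)=0$ says that $\{X|_{[-n,-1]}=b\}$ is independent of $(X_t)_{t\ge r}$. This gives the equivalence. A future tail event is then independent of every finite block, and hence of itself. Apply (E1). □

This proves $3\Rightarrow2\Rightarrow1$ in Proposition 1. For comparison, we record the standard argument for finite dimension.

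**Proposition 3** *Let $X$ be stationary and finite-valued, in discrete time or in continuous time with right-continuous paths. Assume that $\mathfrak G$ is finite-dimensional and that $\mu_r v\to0$ for all $v\in\mathfrak G_0$, where $\mu_r=\mu^r$ in discrete time. Then the shift by one time unit is Bernoulli.*

**Proof.** Give $\mathfrak G_0$ the total variation norm. In finite dimension, the operator norm of $\mu_r$ on $\mathfrak G_0$ tends to $0$. Hence $\|\mu_r\mathfrak g_b-\mathfrak g_\varepsilon\|\to0$ uniformly in $b$. Every partition depending on finitely many times therefore generates a weak Bernoulli process. An increasing sequence of such partitions generates the system, so (E2) applies. □

## 3 Construction of private codes.

This section provides the two codes from which the generator will be assembled.

A *block code* of radius $r$ is a shift-commuting map whose output at site $t$ depends only on its inputs in $[t-r,t+r]$. A *noise* is a stationary, finite-valued, finitely dependent process. Independent joins and block codes of noises are noises. By (E2), every noise generates a Bernoulli system. We write $\mathcal F(\cdot)$ for generated $\sigma$-algebras and $h(\cdot)$ for entropy.

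**Definition 2** *Let $N$ be a noise. A block code $F(N;z)$ is* $n$-private *if, on each interval of at most $n$ sites, the distribution of $F(N;z)$ is the same for all admissible input sequences $z$.*

Privacy will be used in the following way.

$(*)$ Suppose that $I$ has at most $n$ sites, and that a random input $Z$ is measurable with respect to a $\sigma$-algebra $\mathcal O$. If the coordinates of $N$ needed to compute $F(N;Z)|_I$ are jointly independent of $\mathcal O$, then $F(N;Z)|_I$ is independent of $\mathcal O$.

Consider sequences over the four symbols blank, $\#$, $0$, $1$. A sequence is *$d$-sparse* if any two non-blank symbols have distance at least $d$. These sequences form a mixing shift of finite type $\Sigma_d$, whose topological entropy tends to $0$ as $d\to\infty$.

Select sites independently with probability $p$, and write $\#$ at each selected site that has no other selected site at distance less than $d$. Leave the other sites blank. The result is a $d$-sparse noise. Its entropy is continuous in $p$, is zero at $p=0$, and has a value $c(d)>0$ at $p=1/2$. The number $c(d)$ is at most the topological entropy of $\Sigma_d$. Thus (E2) and (E4) give:

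- **(S)** Every K-system of entropy less than $c(d)$ has a $d$-sparse generator. Every Bernoulli system of entropy less than $c(d)$ has a generator which is a $d$-sparse noise.

We also need *$L$-markers*. These are noises marking a set of sites in which consecutive distances lie in $[L,2L)$. They are obtained from (E5), as in [7]. For each $1\le j<L$, put independent copies of the colouring on the residue classes modulo $j$. The independent join of these processes is a noise which gives different colours to any two sites at distance less than $L$. Go through its colours in a fixed order, marking each site of the current colour that has no marked site at distance less than $L$. This is a block code, and it produces a maximal $L$-separated set.

The interval from a mark up to, but not including, the next mark is a *cell*. Attaching i.i.d. finite-valued labels to the marks gives another noise. If the labels are encoded by $q$ bits and $L\ge(q+1)d$, this noise can be written in $d$-sparse form: put $\#$ at each mark $t$, and put the bits of its label at $t+d,\dots,t+qd$.

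The first code stores five sparse sequences in a single one.

**Proposition 4** *For every $d$ there are $d'$, a noise $V$, and a $d$-private block code $G(V;z)$, with inputs $z\in(\Sigma_{d'})^5$ and outputs in $\Sigma_d$, such that both $V$ and $z$ can be recovered from the output.*

**Proof.** Choose $L$ such that $q=\lceil5\log_2(6L)\rceil$ satisfies $L\ge(2q+1)d$, and put $d'=2L$. Let $V$ consist of $L$-markers with labels uniform on $\{0,1\}^q$.

In a cell, each of the five input sequences has at most one non-blank symbol. The input on the cell therefore has at most $(6L)^5$ possible values. For each cell length, fix an injective encoding of these values by words $w\in\{0,1\}^q$.

Consider a cell with mark $t$ and label $u$. Write $\#$ at $t$. Write the $2q$ bits of $u$ and $u+w\pmod 2$ at the sites $t+d,\dots,t+2qd$, and leave the rest of the cell blank. The output is $d$-sparse, and it determines $V$ and $z$.

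An interval of $d$ sites contains at most one non-blank symbol. Given the marks, its position is fixed, and it is either $\#$ or a fair bit, whatever $z$ is. This proves privacy. □

The second code approximately rebuilds a K-process from one of its small factors, while short blocks of the output reveal nothing about that factor.

**Proposition 5** *Let $Z$ be a $d$-sparse K-process with $h(Z)<c(d)$. Let $n,\hat d\ge1$ and $0<\delta<1$. Then there are*

1. *a $d$-sparse noise $B$ and a $\hat d$-sparse K-process $\hat Z$, independent of each other, with $\mathcal F(B,\hat Z)=\mathcal F(Z)$ and $h(\hat Z)<c(\hat d)$,*
2. *$d$-sparse noises $C,D$, independent of each other and jointly independent of $Z$,*
3. *an $n$-private block code $F(N;z)$, with noise $N=(B,C,D)$, inputs in $\Sigma_{\hat d}$ and outputs in $\Sigma_d$,*

*such that $P\big(F(N;\hat Z)(0)\ne Z(0)\big)<\delta$.*

**Proof.** We may assume $n\ge d$. Fix $L\ge4n/\delta$. For an interval $I$, let $p_I$ be the distribution of $Z|_I$.

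*Step 1: choice of the factor.* Repeated application of (E3) gives a decreasing sequence of factors of $\mathcal F(Z)$, with entropies tending to $0$, each having an independent Bernoulli complement in $\mathcal F(Z)$. Their intersection has entropy zero, so it is trivial by (E1). By reverse martingale convergence, one of these factors, $\hat{\mathcal F}$, has entropy less than $c(\hat d)$ and satisfies
$$\mathbb E\,d_{TV}\big(\operatorname{Law}(Z|_I\mid\hat{\mathcal F}),\,p_I\big)<\delta/4\qquad\text{whenever }|I|\le2L .$$
Use (S) to choose a generator $\hat Z$ of this factor and a generator $B$ of its complement.

The variable $Z(0)$ is a measurable function of $(B,\hat Z)$. Hence there is a block code $f$ with
$$P\big(f(B,\hat Z)(0)\neq Z(0)\big)<\delta/(8L).$$
For a fixed sequence $z$, let $p_{I,z}$ be the distribution of $f(B,z)|_I$. Since $B$ and $\hat Z$ are independent, the two estimates give
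$$\mathbb E\,d_{TV}(p_{I,\hat Z},p_I)<\delta/2\qquad\text{whenever }|I|\le2L. \tag{1}$$

*Step 2: exact correction.* For $|I|\le 2L$, let $K_{I,z}$ be the transition kernel of a maximal coupling from $p_{I,z}$ to $p_I$. It carries $p_{I,z}$ to $p_I$, and it changes the word with probability $d_{TV}(p_{I,z},p_I)$. Take $p_I$ as its row at every word of $p_{I,z}$-probability zero. All rows are then supported on words of positive $p_I$-probability.

Choose the kernel as a function of the two distributions. It then depends only on $z$ within a bounded distance of $I$, and only finitely many kernels occur up to translation. One finite-valued random label can implement all of them, namely a table holding one sample from each row of each kernel.

Let $C$ consist of $L$-markers. Let $D$ consist of markers carrying independent copies of this table, spaced widely enough to be written in $d$-sparse form.

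Define $F(N;z)$ on a $C$-cell $I$ as follows. Apply $K_{I,z}$ to $f(B,z)|_I$, using the table of the $D$-cell that contains the first site of $I$. Then replace the first $n$ symbols of the cell by blanks. This is a block code.

*Step 3: verification.* Given $C$, the word on a cell $I$ before blanking has distribution $p_I$, for every $z$. An interval of $n$ sites meets the unblanked part of at most one cell. Hence $F$ is $n$-private. Each cell contains a $d$-sparse word, and these words are separated by $n\ge d$ blanks. Hence the output is $d$-sparse.

For the input $\hat Z$, an error at site $0$ has three possible causes. The site may be blanked, which has probability at most $n/L\le\delta/4$. The code $f$ may err, which has probability less than $\delta/8$. The kernel may change the word, which by (1) has probability less than $\delta/2$. The total is less than $\delta$. □

## 4 Construction of the generator.

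We now restate and prove the remaining implication of Proposition 1.

**Proposition 6** *Every K-automorphism $T$ with $0<h(T)<\infty$ has a finite generator which is locally finitely dependent.*

**Proof.** We compose infinitely many codes of each kind. The codes from Proposition 5 produce approximations to smaller and smaller factors of $T$. The codes from Proposition 4 store all these approximations in one finite-valued process. The storage codes are fixed first.

*Step 1: the storage codes.* Choose $d_0$ such that $\Sigma_{d_0}$ has topological entropy less than $h(T)$. Given $d_{k-1}$, apply Proposition 4 with $d=d_{k-1}$. This gives a noise $V_k$, a code $G_k$ of some radius $s_k\ge1$, and a number $d'$. Put $\bar s_k=s_1+\dots+s_k$, and choose $d_k\ge d'$ with
$$d_k\ge2^k(2\bar s_k+1). \tag{2}$$
Thus $G_k$ is $d_{k-1}$-private, accepts five $d_k$-sparse sequences, and has $d_{k-1}$-sparse output.

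*Step 2: the factors.* By (E3) and (S), $T$ is the product of a Bernoulli system and a factor with a $d_1$-sparse generator $Z_1$, where $h(Z_1)<c(d_1)$.

Suppose that $Z_k$, noises $B_1,\dots,B_{k-1}$, and codes of radii $r_1,\dots,r_{k-1}$ have been constructed, with
$$\mathcal F(B_1,\dots,B_{k-1},Z_k)=\mathcal F(Z_1).$$
Write $\bar r_j=r_1+\dots+r_j$ and $\bar r_0=0$. Choose a block code $\psi_k$ of radius $\rho_k$, with $(\rho_k)$ nondecreasing, such that
$$P\big(\psi_k(B_1,\dots,B_{k-1},Z_k)(0)\ne Z_1(0)\big)<2^{-k}. \tag{3}$$
Apply Proposition 5 to $Z_k$, with $d=d_k$, $\hat d=d_{k+1}$, and with the parameters
$$n_k=k+2\bar r_{k-1},\qquad \delta_k=\frac{2^{-k}}{(2\bar r_{k-1}+1)(2\rho_k+1)}.$$
This gives $Z_{k+1}$, a noise $N_k=(B_k,C_k,D_k)$, and an $n_k$-private code $F_k$ of radius $r_k$.

Take all the noises $C_k,D_k,V_k$ mutually independent and jointly independent of $Z_1$.

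*Step 3: the infinite compositions.* For $m\ge1$, put $M_m^{(m)}=Z_m$, and for $k<m$ put
$$M_k^{(m)}=F_k(N_k;M_{k+1}^{(m)}).$$
At a given site, $M_m^{(m+1)}$ and $M_m^{(m)}$ differ with probability less than $\delta_m$. Consequently, for $k\le m$,
$$P\big(M_k^{(m+1)}(0)\ne M_k^{(m)}(0)\big)\le(2\bar r_{m-1}+1)\delta_m=\frac{2^{-m}}{2\rho_m+1}.$$
By Borel–Cantelli, each coordinate of $M_k^{(m)}$ is almost surely constant for large $m$. The limits $M_k$ are $d_k$-sparse and satisfy
$$M_k=F_k(N_k;M_{k+1}),\qquad P\big(M_k(0)\ne Z_k(0)\big)\le\frac{2^{1-k}}{2\rho_k+1}. \tag{4}$$

Next, let $S_m^{(m)}$ be the blank sequence, and for $k<m$ put
$$S_k^{(m)}=G_k(V_k;N_k,M_k,S_{k+1}^{(m)}).$$
The five inputs are $B_k,C_k,D_k,M_k,S^{(m)}_{k+1}$, and all of them are $d_k$-sparse. The stationary process $S_m^{(m+1)}$ is $d_{m-1}$-sparse, so it is non-blank at a given site with probability at most $1/d_{m-1}$. By (2), for $m\ge\max(k,2)$,
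$$P\big(S_k^{(m+1)}(0)\ne S_k^{(m)}(0)\big)\le\frac{2\bar s_{m-1}+1}{d_{m-1}}\le2^{1-m}.$$
Again the limits exist, and they satisfy
$$S_k=G_k(V_k;N_k,M_k,S_{k+1}). \tag{5}$$

*Step 4: the system generated by $S_1$.* By Proposition 4 and (5), $S_1$ determines all the $V_k$, $N_k$ and $M_k$. By (3) and (4),
$$P\big(\psi_k(B_1,\dots,B_{k-1},M_k)(0)\neq Z_1(0)\big)\le3\cdot2^{-k}.$$
So $S_1$ also determines $Z_1$. Conversely, $S_1$ was built from $Z_1$ and the added noises. Therefore
$$\mathcal F(S_1)=\mathcal F\big(Z_1,(C_k,D_k,V_k)_{k\ge1}\big).$$
A countable product of Bernoulli systems is Bernoulli. Hence $S_1$ generates the product of the system of $Z_1$ with a Bernoulli system.

Since $S_1$ is $d_0$-sparse, $h(S_1)<h(T)$. Let $W$ be an independent finite-valued i.i.d. process of entropy $h(T)-h(S_1)$. Both $(S_1,W)$ and $T$ are then products of the system of $Z_1$ with a Bernoulli system of entropy $h(T)-h(Z_1)$. By (E2), $(S_1,W)$ is a finite generator of $T$. It remains to show that $S_1$ is locally finitely dependent.

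*Step 5: exact independence.* For an interval $I$, write $I^{+r}$ for its enlargement by $r$ sites on each side. Fix $I$. By (2), we can choose $k$ such that $J=I^{+\bar s_k}$ has at most $d_k$ sites. Choose $m>k$ with $m\ge|J|$, and put $J'=J^{+\bar r_{m-1}}$. Then $|J'|\le n_m$.

By (5), $S_1|_I$ is a function of the restrictions to $J$ of $S_{k+1}$ and of $V_j,N_j,M_j$ for $j\le k$. By (4), it is therefore a function of the three variables
$$\xi_1=M_m|_{J'},\qquad \xi_2=(N_1,\dots,N_{m-1},V_1,\dots,V_k)|_{J'},\qquad \xi_3=S_{k+1}|_J .$$

Let $\mathcal H=\mathcal F\big(Z_{m+1},(C_j,D_j,V_j)_{j>m}\big)$. The processes $M_{m+1}$ and $S_{m+1}$ are $\mathcal H$-measurable. The noises $N_1,\dots,N_m,V_1,\dots,V_m$ and the $\sigma$-algebra $\mathcal H$ are mutually independent. Let $\ell$ be a common range of dependence of these $2m$ noises, and put
$$J^*=(J')^{+(r_m+s_{k+1})},\qquad J^{**}=(J^*)^{+\ell}.$$
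Let $\mathcal O$ be generated by $\mathcal H$ and by these noises outside $J^{**}$. Their $2m$ restrictions to $J^*$, together with $\mathcal O$, are mutually independent. We conclude in three stages.

(a) We have $\xi_1=F_m(N_m;M_{m+1})|_{J'}$. The input is $\mathcal O$-measurable, only $N_m|_{J^*}$ is used, and $|J'|\le n_m$. By $(*)$, $\xi_1$ is independent of $\mathcal O$.

(b) The variable $\xi_2$ does not involve $N_m$. Hence it is independent of $\mathcal O\vee\mathcal F(\xi_1)$.

(c) Let $\mathcal O'$ be generated by $\mathcal O$ and by the entire sequences of all the $2m$ noises except $V_{k+1}$. The variables $\xi_1,\xi_2$ and the inputs $N_{k+1},M_{k+1},S_{k+2}$ of $G_{k+1}$ are $\mathcal O'$-measurable, while $V_{k+1}|_{J^*}$ is independent of $\mathcal O'$. The code $G_{k+1}$ is $d_k$-private and $|J|\le d_k$. By $(*)$, $\xi_3$ is independent of $\mathcal O'$.

Thus $(\xi_1,\xi_2,\xi_3)$, and with it $S_1|_I$, is independent of $\mathcal O$.

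Finally, (4) and (5) express $S_1(t)$ through $M_{m+1}$, $S_{m+1}$, and the $2m$ noises within distance $\bar r_m+\bar s_m$ of $t$. So $S_1(t)$ is $\mathcal O$-measurable whenever $\operatorname{dist}(t,J^{**})>\bar r_m+\bar s_m$. All choices depended only on $|I|$, so they define a gap function. □

## 5 Comparison with Bernoulli processes.

Proposition 1 uses only one algebraic property of $\mu$. We first show that, for these generators, even the full similarity class of $\mu$ cannot reveal a failure of the Bernoulli property.

**Proposition 7** *Let $X$ be stationary and finite-valued, with $\mu$ locally nilpotent on $\mathfrak G_0$. Then there is a finite-valued weak Bernoulli process whose evolution operator is similar to $\mu$.*

**Proof.** Put a new symbol $*$ at each site independently with probability $1/2$. Fill the intervening runs with initial segments of independent copies of $X$, and call the result $X'$. Whatever the past, one of the next $r$ symbols is $*$ with probability $1-2^{-r}$. On this event, the subsequent future is independent of the past and has the stationary distribution. Hence $X'$ is weak Bernoulli.

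The operators
$$\mathfrak t'_a=\tfrac12\mathfrak t_a,\qquad \mathfrak t'_*=\tfrac12\mathfrak g_\varepsilon\sigma$$
on $\mathfrak G$ form an OOM of $X'$. Words without $*$ already generate $\mathfrak G$ from $\mathfrak g_\varepsilon$ and separate its vectors. So this OOM is isomorphic to the canonical one. Its evolution operator fixes $\mathfrak g_\varepsilon$ and equals $\mu/2$ on $\mathfrak G_0$.

Regard $\mathfrak G_0$ as a countably generated torsion module over $\mathbb R[x]$, with $x$ acting as $\mu$ or as $\mu/2$. Both actions have the same kernel, the same transfinite chain of iterated images, and the same maximal divisible submodule. Thus their divisible parts have equal rank, and their reduced parts have equal Ulm invariants. By Ulm's theorem for modules over a principal ideal domain [10], the two modules are isomorphic. □

Local finite dependence does imply the Bernoulli property if the gaps grow slowly, for example if $\gamma(n)=O(n\log n)$. This gives a lower bound for the gaps in Proposition 6 whenever $T$ is not Bernoulli.

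**Proposition 8** *Let a finite-valued stationary process be locally finitely dependent, with a nondecreasing gap function satisfying $\sum_n1/\gamma(n)=\infty$. Then it is Bernoulli.*

**Proof.** Put $w_j=\gamma(2^j)+2^j$. Cauchy condensation gives $\sum_j2^j/\gamma(2^j)=\infty$, and hence $\sum_j2^j/w_j=\infty$.

Let $n=2^k$. For $j=k,k-1,\dots,0$, successively choose intervals of length $2^j$ in $[1,n]$, for as long as this is possible. Require each new interval to have distance greater than $\gamma(2^j)$ from $(-\infty,0]$ and from all intervals chosen before it. Each new block is independent of the past and the earlier blocks together. Hence the restriction of $X$ to the union of the chosen intervals is independent of $(X_t)_{t\le0}$.

Let $u$ be the number of uncovered sites of $[1,n]$. Let $a_j$ be the number of chosen intervals of length at least $2^j$. At the end of stage $j$, no further interval of length $2^j$ can be added. So every uncovered site is within distance $w_j$ of one of these $a_j$ intervals or of the complement of $[1,n]$. This gives $u\le2w_j(a_j+1)$. Counting covered sites, we obtain
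$$n\ \ge\ \sum_{j=0}^k2^{j-1}a_j\ \ge\ \frac u4\sum_{j=0}^k\frac{2^j}{w_j}-n .$$
Therefore $u/n\to0$ as $k\to\infty$.

The conditional distribution of $X|_{[1,n]}$ given the past can be coupled with the unconditional one so that they agree on all covered sites. Their $\bar d$-distance is thus at most $u/n$. The process is very weak Bernoulli, and (E2) applies. □

## 6 Continuous-time processes of countable dimension.

In discrete time, every finite-valued process has at most countable dimension. In continuous time there are uncountably many words, so countable dimension is a real restriction. It is the smallest dimension not covered by Proposition 3.

**Proposition 9** *Let $T$ be a K-automorphism of finite positive entropy. There is a stationary finite-valued process $(Y_t)_{t\in\mathbb R}$, with right-continuous piecewise constant paths, such that:*

1. *its space $\mathfrak G^Y$ has at most countable dimension,*
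2. *for every $v\in\mathfrak G^Y_0$, the function $r\mapsto e^r\mu_rv$ is a polynomial,*
3. *its flow is K, and has a cross-section isomorphic to the product of $T$ with a Bernoulli shift of infinite entropy.*

*For a suitable $T$, the flow is not Bernoulli and the dimension is countably infinite.*

**Proof.** Let $X$ be the independent join of the generator from Proposition 6 and the colouring from (E5). Then $X$ is locally finitely dependent and $X_n\ne X_{n+1}$ for all $n$. Put $Y_t=X_{\Pi(t)}$, where $\Pi$ is an independent two-sided Poisson process of rate one with $\Pi(0)=0$. This process is stationary.

*1.* Let $\mathfrak H$ be the span of the countably many measures
$$P\big(X|_{[-n,0]}=b,\ (X_0,X_1,\dots)\in\cdot\,\big),\qquad n\ge0,\quad b\in E^{n+1}.$$
It contains the space $\mathfrak G$ of $X$, and the shift $\mu$ maps it into $\mathfrak G$. It is invariant under the operator $\eta_A$ which restricts a measure to $\{X_0\in A\}$. For each $\nu\in\mathfrak H$, Proposition 2 gives $\mu^k\nu=(\sigma\nu)\mathfrak g_\varepsilon$ for all large $k$. Hence
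$$U_r\nu=e^{-r}\sum_{k\ge0}\frac{r^k}{k!}\,\mu^k\nu$$
is a finite linear combination of vectors in $\mathfrak H$.

Let $\Lambda\nu$ be the image of the product of $\nu$ with the distribution of $\Pi$ under the map $(x,\Pi)\mapsto(x_{\Pi(t)})_{t\ge0}$. The map $\Lambda$ is linear and preserves total mass, and $\Lambda\mathfrak g_\varepsilon$ is the distribution of $(Y_t)_{t\ge0}$. Independence of the Poisson increments gives
$$\mathfrak t_{(A,r)}\Lambda=\Lambda U_r\eta_A .$$
Therefore $\mathfrak G^Y\subseteq\Lambda\mathfrak H$, which has at most countable dimension.

*2.* If $v\in\mathfrak G_0^Y$, then $v=\Lambda\nu$ with $\sigma\nu=0$. In $e^r\mu_rv=\sum_k(r^k/k!)\,\Lambda\mu^k\nu$, only finitely many terms are nonzero.

*3.* By *2*, $\mu_rv\to0$ in total variation for all $v\in\mathfrak G_0^Y$. Every future tail event is therefore independent of every cylinder event. The future tail is trivial, so the flow is K.

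Since consecutive values of $X$ differ, the path of $Y$ shows every Poisson jump. The jumps form a cross-section. Its return map is the product of the shift on $X$ with the shift on the i.i.d. holding times. By (E2), this is $T$ times a Bernoulli shift of infinite entropy.

For the last claim, take for $T$ the $T,T^{-1}$ transformation. It is a K-automorphism of finite entropy which is not loosely Bernoulli [9]. Cross-sections of Bernoulli flows are loosely Bernoulli, and so are their factors [13]. Hence the flow of $Y$ is not Bernoulli. By *2* and Proposition 3, its dimension cannot be finite. □

**Remark 1** *Let $Q$ be the generator of $(\mu_r)$. Property 2 says that $Q+I$ is locally nilpotent on $\mathfrak G^Y_0$. So $Q$ has just the eigenvalues $0$ and $-1$, like the generator of a two-state Markov chain. In particular, an algebraic spectral gap does not imply the Bernoulli property in countable dimension.*

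## 7 Conclusion.

For locally nilpotent evolution operators, Jaeger's question has a complete answer. Among systems of finite positive entropy, the isomorphism-invariant consequences of local nilpotence are exactly those of the Kolmogorov property. In continuous time, the implication from spectral decay to the Bernoulli property holds in every finite dimension and fails in the first infinite one.

The following questions are not settled here:

- Is the series in Proposition 8 the exact threshold? The construction in section 4 gives no useful upper bound on $\gamma$.
- Can the generators in Proposition 1 be chosen such that their evolution operators are all similar to one fixed operator?
- Which flows are generated by finite-valued processes of countable dimension? Proposition 9 prescribes a cross-section, but not the flow itself.
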